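# An elementary proof of the representation of the pseudo-generalized trimmed mean under AR(1) errors, with a correction for the intercept

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the asymptotic representation of the generalized and pseudo-generalized trimmed means of Lai, Thompson and Chen (2004). The setting is linear regression with a regular fixed design, stable AR(1) errors of finite variance, a continuous innovation distribution with positive density at the two trimming quantiles, and a root-n consistent estimator of the autocorrelation. The proof uses only first and second moment bounds. It also shows that the published statement needs two corrections. The cut-off points must be the quantiles of the innovation. In addition, the two estimators are always asymptotically equivalent in their slopes, but their intercepts differ by an explicit term, which vanishes for symmetric errors and symmetric trimming.

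## 1. Introduction

When regression errors are serially correlated, generalized least squares is more efficient than ordinary least squares, but it is just as vulnerable to outliers. One remedy is to remove the correlation first and then trim. Consider the model

$$
y_i=x_i'\beta+\varepsilon_i,\qquad \varepsilon_i=\rho\varepsilon_{i-1}+e_i,\qquad i=1,\dots,n. \tag{1.1}
$$

Here $|\rho|<1$, and the $x_i$ are nonrandom $p$-vectors with first element 1. The $e_i$ are i.i.d. with distribution function $F$, mean zero and finite variance. The initial value $\varepsilon_0$ is square integrable and independent of $e_1,e_2,\dots$, which covers the stationary case.

For this model Lai, Thompson and Chen (2004), hereafter LTC, applied the trimmed least-squares estimator of Koenker and Bassett (1978) to the Cochrane–Orcutt transform of the data. The result is the generalized trimmed mean (GTM) if $\rho$ is known, and the pseudo-generalized trimmed mean (PGTM) if $\rho$ is estimated. Their main result, Theorem 3.6, asserts that the two have the same asymptotic linear representation. Lai, Chen and Tang (2010) later studied the optimality of these estimators.

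The proof in LTC follows the i.i.d. theory of Ruppert and Carroll (1980); see also Jurečková (1984). It expands two weighted empirical processes uniformly in the parameters, using a lemma of Bai and He (1999) and a technique of Chen et al. (2001). It then obtains the rate of the regression quantiles by the method of Jurečková (1977), derives their Bahadur representation, and substitutes it into the second expansion. Uniform expansions also underlie recent work on this model (Jurečková et al., 2026). The convexity method of Pollard (1991) and Hjort and Pollard (1993) shortens the treatment of regression quantiles, but it still needs a quadratic expansion and a lemma that makes the expansion uniform.

The proof given here needs no uniform expansion, Bahadur representation or convexity lemma, and it does not assume the i.i.d. case. It has two steps.

1. The observations whose innovations lie in a window of width about $n^{-1/2}$ around a quantile give a linear lower bound for the quantile criterion. The bound holds for all parameter values at once and gives the root-n rate directly.
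2. An exact identity splits the trimmed score into a Winsorized score, the quantile scores and a remainder. The quantile scores are negligible by the definition of a regression quantile. The remainder is negligible even when summed in absolute value.

The identity in the second step is a two-sided form of the orthogonal score used for expected shortfall regression by Barendse (2020) and He et al. (2022). Bounding a remainder by the indicator of a short interval is familiar from Pollard (1991). The near vanishing of the quantile score goes back to Koenker and Bassett (1978) and Ruppert and Carroll (1980). We have not seen the argument of the first step elsewhere.

Theorem 3.6 of LTC is false as printed, so what we prove is its corrected form, under weaker assumptions. We obtain the representation of the PGTM without any symmetry condition, and we determine exactly when it agrees with that of the GTM.

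Section 2 defines the estimators. Section 3 states the results and explains the corrections. The assumptions and proofs are in the Appendix.

## 2. The generalized and pseudo-generalized trimmed means

The Cochrane and Orcutt (1949) transformation, with the first observation retained, is

$$
(u_1,z_1')=(1-\rho^2)^{1/2}(y_1,x_1'),\qquad (u_i,z_i')=(y_i,x_i')-\rho\,(y_{i-1},x_{i-1}'),\quad i\ge2 .
$$

Let $X$ and $Z$ have rows $x_i'$ and $z_i'$. Then $Z'Z=X'\Omega^{-1}X$, where $\Omega$ has entries $\rho^{|i-k|}/(1-\rho^2)$. For $0<\alpha<1$ put

$$
\psi_\alpha(r)=\alpha-I(r\le0),\qquad \ell_\alpha(r)=r\,\psi_\alpha(r).
$$

The regression quantile $\hat\beta_G(\alpha)$ is any measurable minimizer of $\sum_{i=1}^n\ell_\alpha(u_i-z_i'b)$ over $b\in\mathbb R^p$. Fix $0<\alpha_1<\alpha_2<1$.

**Definition 2.1.** Let $A_n$ be the diagonal matrix with entries $I\{z_i'\hat\beta_G(\alpha_1)\le u_i\le z_i'\hat\beta_G(\alpha_2)\}$. The GTM is

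$$
L_G=(Z'A_nZ)^{-1}Z'A_nu .
$$

Now let $\hat\rho$ be a consistent estimator of $\rho$. We may assume $|\hat\rho|<1$, since this can be arranged by changing $\hat\rho$ on an event whose probability tends to zero. Replacing $\rho$ by $\hat\rho$ above gives $\hat u_i$, $\hat z_i$, $\hat Z$ and the regression quantile $\hat\beta_{PG}(\alpha)$.

**Definition 2.2.** Let $\hat A_n$ be the diagonal matrix with entries $a_i=I\{\hat z_i'\hat\beta_{PG}(\alpha_1)\le\hat u_i\le\hat z_i'\hat\beta_{PG}(\alpha_2)\}$. The PGTM is

$$
L_{PG}=(\hat Z'\hat A_n\hat Z)^{-1}\hat Z'\hat A_n\hat u .
$$

The proof will show that both inverses exist with probability tending to one. The GTM is the PGTM for the choice $\hat\rho=\rho$, so one argument covers both.

Write $q_j=F^{-1}(\alpha_j)$, $\gamma=\alpha_2-\alpha_1$ and $\iota=(1,0,\dots,0)'$. The trimmed mean of $F$ and the Winsorizing function are

$$
\mu=\gamma^{-1}\int_{q_1}^{q_2}s\,dF(s),\qquad \phi(s)=\max\{q_1,\min(s,q_2)\}.
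$$

For $i\ge2$ the first element of $\hat z_i$ is $1-\hat\rho$. A shift of the transformed errors by $s$ therefore corresponds to the coefficient vector

$$
B(s)=\beta+\frac{s}{1-\hat\rho}\,\iota .
$$

Indeed, the residuals at $B(s)$ are

$$
\xi_i(s):=\hat u_i-\hat z_i'B(s)=e_i-s-(\hat\rho-\rho)\varepsilon_{i-1},\qquad i\ge2. \tag{2.1}
$$

The first residual is $\xi_1(s)=(1-\hat\rho^2)^{1/2}\{\varepsilon_1-s/(1-\hat\rho)\}=O_p(1)$.

## 3. Asymptotic theory of the GTM and the PGTM

All results in this section assume model (1.1) and conditions (b1)–(b4) of the Appendix. We write $Q_\rho=\lim n^{-1}Z'Z$. Only two facts about the regression quantiles are needed.

**Lemma 3.1.** *For $j=1,2$, $\;n^{1/2}\{\hat\beta_{PG}(\alpha_j)-B(q_j)\}=O_p(1)$.*

**Lemma 3.2.** *Let $r_{ij}=\hat u_i-\hat z_i'\hat\beta_{PG}(\alpha_j)$. For $j=1,2$,*

$$
n^{-1/2}\sum_{i=2}^n\hat z_i\{I(r_{ij}\le0)-\alpha_j\}=o_p(1).
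$$

*The same holds with $I(r_{ij}<0)$ in place of $I(r_{ij}\le0)$.*

**Theorem 3.3.** *Under (b1)–(b4), with*

$$
V_n=\frac1{\alpha_2-\alpha_1}\,Q_\rho^{-1}\,n^{-1/2}\sum_{i=1}^nz_i\{\phi(e_i)-E\phi(e_1)\},
$$

*the PGTM and the GTM satisfy*

$$
n^{1/2}\Big(L_{PG}-\beta-\frac{\mu}{1-\hat\rho}\,\iota\Big)=V_n+o_p(1), \tag{3.1}
$$

$$
n^{1/2}\Big(L_{G}-\beta-\frac{\mu}{1-\rho}\,\iota\Big)=V_n+o_p(1). \tag{3.2}
$$

Subtracting (3.2) from (3.1) settles the question of equivalence.

**Corollary 3.4.** *We have*

$$
n^{1/2}(L_{PG}-L_G)=\frac{\mu}{(1-\rho)^2}\,n^{1/2}(\hat\rho-\rho)\,\iota+o_p(1). \tag{3.3}
$$

*Thus the slopes of the PGTM always have the representation (3.2). The whole vector has it if and only if $\mu=0$ or $n^{1/2}(\hat\rho-\rho)=o_p(1)$.*

Since $\phi$ is bounded and $\max_i\|z_i\|=o(n^{1/2})$, the Lindeberg central limit theorem applies to $V_n$.

**Corollary 3.5.** *The left sides of (3.1) and (3.2) are asymptotically normal with mean zero and covariance matrix $\gamma^{-2}\operatorname{Var}\{\phi(e_1)\}Q_\rho^{-1}$. If $F$ is symmetric about zero and $\alpha_1=1-\alpha_2=\alpha$, then both estimators are centred at $\beta$ and the covariance matrix is*

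$$
(1-2\alpha)^{-2}\Big[\int_{q_1}^{q_2}s^2\,dF(s)+2\alpha q_1^2\Big]Q_\rho^{-1}.
$$

We now compare these results with Theorems 3.2 and 3.6 of LTC.

*The cut-off points.* LTC print $q_j/(1-\rho)$ where we have $q_j$, although their (2.1) places the cut-off at $q_j$. The printed version cannot hold in general. Take normal errors, symmetric trimming and $\rho\ne0$. Both versions are then centred at $\beta$. Their linear terms differ by $\gamma^{-1}Q_\rho^{-1}n^{-1/2}\sum z_ig(e_i)$, where $g(e_1)$ is bounded with mean zero and positive variance. This difference is not $o_p(1)$.

With the cut-off points repaired, the centre in LTC is $\beta+(1-\rho)\mu Q_\rho^{-1}\theta_x$, where $\theta_x=\lim n^{-1}\sum x_i$. The first column of $Q_\rho$ is $Q_\rho\iota=(1-\rho)^2\theta_x$, so this centre equals $\beta+\mu\iota/(1-\rho)$. Hence (3.2) is their Theorem 3.2, and Corollary 3.4 gives their Theorem 3.6 in every case in which it is true.

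*The intercept.* The term on the right of (3.3) cannot be dropped. Take $x_i=1$ and $\rho=0$, so that the two choices of cut-off points coincide. Let $1-e_i$ be standard exponential, and let $\alpha_1=1/4$ and $\alpha_2=3/4$. Then

$$
\mu=2\int_{1/4}^{3/4}(1+\log s)\,ds=\tfrac12\log\tfrac{27}{16}>0 .
$$

With $\hat\rho=n^{-1/2}$ all the assumptions of LTC hold, yet $n^{1/2}(L_{PG}-L_G)\to\mu$ in probability. Equivalence also fails for any estimator for which $n^{1/2}\hat\rho$ has a nondegenerate limit law.

The term is lost in LTC because the normal equations are centred at $\beta$. When $\mu\neq0$ the normalized score is then of order $n^{1/2}$, and an $o_p(1)$ error in $n^{-1}\hat Z'\hat A_n\hat Z$ is not negligible.

## Appendix

The conditions are as follows.

- **(b1)** $\sum_{i=1}^n\|x_i\|^2=O(n)$ and $\max_{i\le n}\|x_i\|=o(n^{1/2})$.
- **(b2)** $n^{-1}Z'Z\to Q_\rho$, a positive definite matrix.
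- **(b3)** $F$ is continuous and has a finite positive derivative at $q_1$ and at $q_2$.
- **(b4)** $n^{1/2}(\hat\rho-\rho)=O_p(1)$.

Condition (b1) follows from the fourth moment condition (a1) of LTC. Condition (b2) is their (a2), read with $\Omega^{-1}$ as in their definition of $Q_\rho$. Condition (b3) is weaker than their (a4) at the corrected cut-off points, and (b4) is their (a5). Their (a3) is not needed. The estimator $\hat\rho$ may depend on the data in any way.

**Notation.** Sums without limits run over $2\le i\le n$. Matrices carry the Euclidean norm, and $\lambda_{\min}$ denotes the smallest eigenvalue. Put $\delta=\hat\rho-\rho$, $\mathcal F_i=\sigma(\varepsilon_0,e_1,\dots,e_i)$ and, for $i\ge2$,

$$
m_i=n^{-1/2}(\|x_i\|+\|x_{i-1}\|+|\varepsilon_{i-1}|),\qquad m^*=\max_{2\le i\le n}m_i .
$$

Then $m_i$ is positive and $\mathcal F_{i-1}$-measurable. Each of $\|z_i\|$, $\|\hat z_i\|$ and $|\varepsilon_{i-1}|$ is at most $n^{1/2}m_i$, and $\|\hat z_i-z_i\|\le|\delta|n^{1/2}m_i$.

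The recursion in (1.1) gives $\sup_iE\varepsilon_i^2<\infty$. It also gives $\max_{i\le n}|\varepsilon_i|\le|\varepsilon_0|+(1-|\rho|)^{-1}\max_{i\le n}|e_i|$, which is $o_p(n^{1/2})$ because $Ee_1^2<\infty$. Together with (b1),

$$
\sum Em_i^2=O(1),\qquad m^*=o_p(1). \tag{A.1}
$$

By (b3) and the monotonicity of $F$, there is a constant $C$ such that, for $j=1,2$,

$$
\begin{aligned}
|F(s)-\alpha_j|&\le C|s-q_j| &&\text{for all } s,\\
|s-q_j|&\le C|F(s)-\alpha_j| &&\text{if } |F(s)-\alpha_j|\le1/C .
\end{aligned} \tag{A.2}
$$

We use repeatedly the fact that martingale differences are orthogonal, so that their second moments add.

**Proof of Lemma 3.1.** Drop the index $j$, and write $\ell=\ell_\alpha$, $\psi=\psi_\alpha$, $\xi_i=\xi_i(q)$ and $c=\min(\alpha,1-\alpha)$. For all real $r$ and $v$,

$$
\ell(r-v)-\ell(r)\ge-v\psi(r),\qquad \ell(r-v)-\ell(r)\ge c|v|-|r|. \tag{A.3}
$$

The first inequality is convexity. The second follows from $c|v|\le\ell(-v)\le\ell(r-v)+\ell(-r)$ and $\ell(r)+\ell(-r)=|r|$. We shall use the second inside a window around $q$ and the first outside it.

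Fix $K>0$ and put

$$
h_i=\min(1,Km_i),\qquad J_i=I\{-\alpha h_i\le F(e_i)-\alpha\le(1-\alpha)h_i\},\qquad g_i=(1-J_i)\psi(e_i-q).
$$

Given $\mathcal F_{i-1}$, the variable $F(e_i)$ is uniform on $[0,1]$. It falls below the window with probability $\alpha(1-h_i)$ and above it with probability $(1-\alpha)(1-h_i)$. Hence

$$
E(J_i\mid\mathcal F_{i-1})=h_i,\qquad E(g_i\mid\mathcal F_{i-1})=0. \tag{A.4}
$$

Define

$$
S=n^{-1/2}\sum g_i\hat z_i,\qquad R=|\xi_1|+\sum J_i|\xi_i|,\qquad H=n^{-1}\sum\frac{J_i}{m_i}\hat z_i\hat z_i' .
$$

Suppose that $n^{1/2}|\delta|\le cK/C$. If $J_i=0$, then $h_i=Km_i<1$, and (A.2) gives $|e_i-q|>cKm_i/C\ge|\delta\varepsilon_{i-1}|$. By (2.1), $\psi(\xi_i)=\psi(e_i-q)$ for these $i$.

Let $t=n^{1/2}\{\hat\beta_{PG}(\alpha)-B(q)\}$ and $v_i=n^{-1/2}\hat z_i't$. Apply the first inequality of (A.3) when $J_i=0$, and the second when $J_i=1$ or $i=1$. Since $\hat\beta_{PG}(\alpha)$ is a minimizer,

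$$
0\ge\sum_{i=1}^n\{\ell(\xi_i-v_i)-\ell(\xi_i)\}\ge c\sum J_i|v_i|-t'S-R .
$$

Because $|v_i|\le m_i\|t\|$, we have $\|t\|\sum J_i|v_i|\ge\sum J_iv_i^2/m_i=t'Ht$. Therefore

$$
\{c\lambda_{\min}(H)-\|S\|\}\,\|t\|\le R\qquad\text{whenever } n^{1/2}|\delta|\le cK/C. \tag{A.5}
$$

It remains to estimate $S$, $R$ and $H$, none of which involves $t$.

(i) *$E\|S\|$ is bounded uniformly in $n$ and $K$.* We have $n^{1/2}\|S\|\le\|\sum g_ix_i\|+\|\sum g_ix_{i-1}\|$. The $g_i$ are martingale differences bounded by 1, so $E\|S\|\le2(n^{-1}\sum_{i=1}^n\|x_i\|^2)^{1/2}$.

(ii) *For fixed $K$, $R=O_p(1)$.* By (A.4) and (A.1), $E\sum J_im_i\le K\sum Em_i^2=O(1)$. With probability tending to one, $Km^*\le1/C$. In that case (A.2) and (2.1) give $J_i|\xi_i|\le(CK+n^{1/2}|\delta|)J_im_i$ for all $i\ge2$.

(iii) *For fixed $K$, $H=KQ_\rho+o_p(1)$.* Replacing $\hat z_i$ by $z_i$ changes $H$ by at most $2|\delta|\sum J_im_i=o_p(1)$. Then replacing $J_i$ by $h_i$ changes it by a sum of martingale differences whose second moment is at most

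$$
n^{-2}\sum E\big(h_i\|z_i\|^4/m_i^2\big)\le Kn^{-3/2}\sum\|z_i\|^3\to0,
$$

by (b1). What remains equals $Kn^{-1}\sum z_iz_i'$ when $Km^*\le1$, and this tends to $KQ_\rho$.

Let $\eta>0$ and $\kappa=c\lambda_{\min}(Q_\rho)$. By (b4) and (i), we can fix $K$ so large that, for all large $n$, the inequalities $n^{1/2}|\delta|\le cK/C$ and $\|S\|\le\kappa K/4$ hold together with probability at least $1-\eta$. By (iii), $c\lambda_{\min}(H)\ge\kappa K/2$ with probability tending to one. So (A.5) gives $\|t\|\le4R/(\kappa K)$ with probability at least $1-2\eta$ for all large $n$. By (ii), $t=O_p(1)$. ∎

**Proof of Lemma 3.2.** Drop the index $j$. We first show that, almost surely, at most $2p+1$ of $r_2,\dots,r_n$ vanish.

Put $w_i=(x_i',x_{i-1}',y_{i-1})'\in\mathbb R^{2p+1}$. For $2\le k\le n$ and $N\subset\{2,\dots,k-1\}$, write the projection of $w_k$ on the span of $\{w_i:i\in N\}$ as $\sum_{i\in N}c_iw_i$, with the coefficient vector of least norm. The $c_i$ are $\mathcal F_{k-1}$-measurable, and $y_k$ has a continuous distribution given $\mathcal F_{k-1}$. So $y_k=\sum_{i\in N}c_iy_i$ has probability zero. Discard these finitely many null events.

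For $i\ge2$, the equation $r_i=0$ says that $y_i=w_i'\theta$, where $\theta=(\hat\beta_{PG}',-\hat\rho\hat\beta_{PG}',\hat\rho)'$ does not depend on $i$. Among any $2p+2$ such indices, some $w_k$ lies in the span of the earlier ones. Taking the inner product with $\theta$ then gives one of the discarded equalities. This proves the claim.

At a minimizer, zero is a subgradient of the criterion. Thus $\sum_{i=1}^ns_i\hat z_i=0$ for some $s_i\in[\alpha-1,\alpha]$ with $s_i=\psi_\alpha(r_i)$ whenever $r_i\ne0$. Either sum in the lemma differs from $-\sum_{i=1}^ns_i\hat z_i$ only through $i=1$ and the vanishing residuals. After division by $n^{1/2}$, its norm is at most $(2p+2)m^*=o_p(1)$. ∎

**Proof of Theorem 3.3.** By (2.1), (b4) and Lemma 3.1, there is $T=O_p(1)$ such that

$$
|r_{ij}-(e_i-q_j)|\le Tm_i,\qquad 2\le i\le n,\quad j=1,2. \tag{A.6}
$$

Put

$$
I_{i1}=I(r_{i1}<0),\qquad I_{i2}=I(r_{i2}\le0),\qquad D_{ij}=I_{ij}-I(e_i\le q_j).
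$$

With probability tending to one, $2Tm^*<q_2-q_1$. Then $r_{i1}>r_{i2}$, and hence $a_i=I_{i2}-I_{i1}$, for all $i\ge2$. We may therefore use this formula for $a_i$.

By (A.6), $D_{ij}\ne0$ implies $|e_i-q_j|\le Tm_i$. For fixed $K$, conditioning on $\mathcal F_{i-1}$ and using (A.2) gives

$$
E\sum m_iI(|e_i-q_j|\le Km_i)\le2CK\sum Em_i^2=O(1).
$$

Since $T=O_p(1)$, it follows that $\sum m_i|D_{ij}|=O_p(1)$. Consequently

$$
\Delta:=\sum m_i^2(|D_{i1}|+|D_{i2}|)\le m^*\,O_p(1)=o_p(1). \tag{A.7}
$$

Centre the normal equations at $B(\mu)$ and use (2.1):

$$
(n^{-1}\hat Z'\hat A_n\hat Z)\,n^{1/2}\{L_{PG}-B(\mu)\}
=n^{-1/2}\sum a_i\hat z_i(e_i-\mu)-n^{1/2}\delta\cdot n^{-1}\sum a_i\hat z_i\varepsilon_{i-1}+o_p(1). \tag{A.8}
$$

The $o_p(1)$ is the contribution of $i=1$, which also contributes only $o_p(1)$ to the matrix on the left.

*The two averages.* We claim that

$$
n^{-1}\sum a_i\hat z_i\hat z_i'=\gamma Q_\rho+o_p(1),\qquad n^{-1}\sum a_i\hat z_i\varepsilon_{i-1}=o_p(1). \tag{A.9}
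$$

Make three successive replacements in each average.

- Replacing $a_i$ by $I(q_1<e_i\le q_2)$ changes it by at most $\Delta$.
- Replacing $\hat z_i$ by $z_i$ changes it by at most $2|\delta|\sum m_i^2=o_p(1)$.
- Replacing the indicator by its mean $\gamma$ changes it by a sum of martingale differences whose second moment is at most $n^{-2}\sum\|z_i\|^2(\|z_i\|^2+E\varepsilon_{i-1}^2)\to0$.

The first claim now follows from (b2). For the second, $|E\varepsilon_i\varepsilon_k|\le|\rho|^{|i-k|}\sup_lE\varepsilon_l^2$, so

$$
E\Big\|n^{-1}\sum z_i\varepsilon_{i-1}\Big\|^2=O\Big(n^{-2}\sum\|z_i\|^2\Big)\to0 .
$$

*The score.* From the definitions of $\phi$ and $\mu$,

$$
\sum_{j=1}^2(-1)^j(s-q_j)I(s\le q_j)=\phi(s)-q_2,\qquad \sum_{j=1}^2(-1)^j(q_j-\mu)\alpha_j=q_2-E\phi(e_1).
$$

In $a_i(e_i-\mu)=\sum_{j=1}^2(-1)^jI_{ij}(e_i-\mu)$, write $e_i-\mu=(e_i-q_j)+(q_j-\mu)$. This gives the exact identity

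$$
a_i(e_i-\mu)=\phi(e_i)-E\phi(e_1)+\sum_{j=1}^2(-1)^j\big\{(q_j-\mu)(I_{ij}-\alpha_j)+(e_i-q_j)D_{ij}\big\}.
$$

Multiply by $n^{-1/2}\hat z_i$ and sum over $i\ge2$. The terms in $I_{ij}-\alpha_j$ contribute $o_p(1)$ by Lemma 3.2. The terms in $D_{ij}$ contribute at most $T\Delta=o_p(1)$ in norm, because $|e_i-q_j|\le Tm_i$ whenever $D_{ij}\neq0$. In the remaining term, replacing $\hat z_i$ by $z_i$ changes the sum by

$$
\delta\,n^{-1/2}\sum x_{i-1}\{\phi(e_i)-E\phi(e_1)\}=\delta\,O_p(1)=o_p(1).
$$

Restoring the negligible term $i=1$, we obtain

$$
n^{-1/2}\sum a_i\hat z_i(e_i-\mu)=\gamma Q_\rho V_n+o_p(1). \tag{A.10}
$$

Finally, $V_n$ has mean zero and bounded variance, so $V_n=O_p(1)$. By (A.9), the matrix in (A.8) is invertible with probability tending to one. Substituting (A.9) and (A.10) into (A.8) proves (3.1). The choice $\hat\rho=\rho$ gives (3.2). ∎
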